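# Randomized min-max optimization without uniqueness: the risk of Pareto-efficient tie-breaking

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider a min-max problem with convex costs, solved over $N$ independent scenarios on a compact convex subset of $\mathbb R^d$. If the solution is always unique, the risks of its cost levels are known to be bounded by an ordered Dirichlet distribution. We study what remains of this bound when ties occur and are broken in a Pareto-efficient way. For the lexicographic min-max solution, the bound holds once the index of every level is increased by $2d$. No smaller integer shift is valid, and there are problems in which the law shifted by $2d-1$ is attained as $N\to\infty$. Moreover, every efficient rule needs a shift of at least $d$. A serial rule achieves the shift $d$ when the costs have no atoms and no flat pieces.**

*Index Terms*— **Scenario Approach, Lexicographic Optimization, Pareto Efficiency.**

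## I. INTRODUCTION

Let $\mathscr X\subset\mathbb R^d$, $d\ge1$, be a nonempty compact convex set of decisions. Let $\delta\in\Delta$ be an uncertain parameter with law $\mathbb P$, and let the cost $f(\cdot,\delta):\mathbb R^d\to\mathbb R$ be convex for every $\delta$. Given i.i.d. scenarios $\delta^{(1)},\dots,\delta^{(N)}$, write $f_i=f(\cdot,\delta^{(i)})$ and consider

$$\min_{x\in\mathscr X}\ \max_{i=1,\dots,N}f_i(x).\tag{1}$$

For a solution $x^*$, let $R_k$ be the probability that a new scenario costs more than the $k$-th largest sampled cost. Carè, Garatti and Campi [5], [6] proved that, if the solution is unique for every sample, then

$$\mathbb P^N\{R_k\le\varepsilon_k,\ d<k\le N\}\ \ge\ \Pr\{U_{(k)}\le\varepsilon_k,\ d<k\le N\},\tag{2}$$

with equality when the costs have no atoms. Here $U_{(1)}\le\dots\le U_{(N)}$ are the order statistics of $N$ independent uniform variables on $[0,1]$, whose law is an ordered Dirichlet distribution.

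In [5], uniqueness is regarded as a technical condition, to be relaxed as in [3] by a fixed convex tie-breaking function. Such a function can select a poor decision. Take $d=1$, one scenario with constant cost $10$, and others with costs $|x-y_i|$, $y_i\in[4,5]$. The solution of least norm in $[-10,10]$ is $0$, although $x=4$ is better in every scenario where the decision matters. Iancu and Trichakis [9] drew attention to this lack of Pareto efficiency in robust optimization.

A user who judges a decision by all its cost levels will rather minimize the largest level, then the second largest, and so on. This lexicographic rule underlies Rice's strict Chebyshev approximation [13] and the nucleolus [14].

The general scenario theories do not apply to it directly. The consistency property of [4], [7] and the ordering property of [1], [2] cover ties resolved by a preference fixed in advance. Under the lexicographic rule the preference depends on the sample, and a scenario of very low cost can move the solution.

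We show that (2) survives after a shift of the indices, and we determine the shift. Table I summarizes the results.

**TABLE I.** The least valid shift. Conditions A and B are stated in Section II.

| Rule | Problems | Shift |
|---|---|---|
| Any | Convex, unique solution | $0$, see [5] |
| Lexicographic | Convex, or only affine | $2d$ |
| Best efficient rule | Convex, Conditions A and B | $d$ |
| Best efficient rule | Convex | between $d$ and $2d$ |

*Structure of the Paper*

Section II states the results. Section III constructs the examples that give the lower bounds, and Section IV proves the upper bounds.

## II. MAIN RESULTS

A *rule* selects a solution $x^*$ of (1). Measurability is assumed throughout, and we set $U_{(j)}=1$ for $j>N$.

*Definition 1 (Cost levels and risks):* The cost levels $l_1^*\ge\dots\ge l_N^*$ are the sorted values $f_i(x^*)$. Their risks are $R_k=\mathbb P\{\delta:f(x^*,\delta)>l_k^*\}$. ∗

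*Definition 2 (Shift):* A rule *admits the shift* $s\in\{0,1,\dots\}$ on a class of problems if, for every problem in the class, every $N$ and all $\varepsilon_k\in[0,1]$, inequality (2) holds with $U_{(k+s)}$ in place of $U_{(k)}$. ∗

*Definition 3 (Efficient rules):* A rule is *efficient* if there is never a $y\in\mathscr X$ with $f_i(y)\le f_i(x^*)$ for all $i$ and strict inequality for some $i$. Two efficient rules are the following.

- The *lexicographic rule* minimizes lexicographically the vector of costs sorted in decreasing order, and takes the minimizer of least Euclidean norm.
- The *serial rule* minimizes lexicographically $(\max_if_i(x),f_1(x),\dots,f_N(x),\|x\|)$. ∗

Two conditions are used in some of the statements. The first is Condition 2 of [5].

*Condition A (No atoms):* $\mathbb P\{f(x,\delta)=l\}=0$ for all $x\in\mathscr X$ and $l\in\mathbb R$. ∗

*Condition B (No flat pieces):* Whenever $f(\cdot,\delta)$ is constant on a segment of positive length, it is constant on the line through that segment. ∗

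Affine costs, absolute regression errors and convex quadratic costs satisfy Condition B.

*Theorem 1:* For the lexicographic rule, every problem (1) and all $\varepsilon_k\in[0,1]$,

$$\mathbb P^N\{R_k\le\varepsilon_k,\ 1\le k\le N\}\ \ge\ \Pr\{U_{(k+2d)}\le\varepsilon_k,\ 1\le k\le N\}.\tag{3}$$

Neither Condition A nor Condition B is needed. ∗

Let $\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent standard exponential variables, so that $NU_{(k)}\Rightarrow\Gamma_k$. Let $E_j,E_j'$ be further independent standard exponentials.

*Theorem 2:* For every $d$ there are two sequences of problems, indexed by $N$ and satisfying Condition A, on which the lexicographic rule has the following limits in distribution, jointly over any finite set of indices $k$.

(a) In the first sequence, $NR_k\Rightarrow\Gamma_{k+2d-1}$.

(b) In the second, the costs are affine and $NR_k\Rightarrow\Gamma_k+\sum_{j=1}^d\max(E_j,E_j')$.

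Moreover, the lexicographic rule does not admit the shift $2d-1$, even on affine problems satisfying Condition A. ∗

*Theorem 3:* Consider the problems satisfying Conditions A and B.

(a) No efficient rule admits the shift $d-1$, even if it is randomized and knows $\mathbb P$.

(b) The serial rule admits the shift $d$. ∗

### A. Practical use of the theorems

No new distribution has to be computed. Suppose that thresholds $\varepsilon_j$ give confidence $1-\beta$ in (2), and put $\varepsilon_j=1$ for $j>N$. With the same confidence, the lexicographic solution satisfies $R_k\le\varepsilon_{k+2d}$ for all $k$. Under Conditions A and B, the serial solution satisfies $R_k\le\varepsilon_{k+d}$ for all $k>d$.

### B. Some comments on the results

*The number $2d$.* A unique min-max solution is determined by at most $d+1$ scenarios, all at the top level. A lexicographic solution is reached in stages, and a stage may spend two scenarios to remove one dimension. These scenarios can lie far below the top, so they occupy none of the first levels and add to the risk of each.

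For the nucleolus, the corresponding count is due to Reijnierse and Potters [12]. Lemma 3 below is a Steinitz-type statement in the spirit of Katchalski [10].

*What remains open.* The shift $2d-1$ is refuted below at a low confidence level. At high confidence, Theorems 1 and 2(a) place the asymptotic worst case between the shifts $2d-1$ and $2d$. For general convex costs, we do not know whether some efficient rule admits the shift $d$.

## III. EXAMPLES

Every scenario in this section carries an independent variable $\xi$, uniform on $[0,1]$. A *constant scenario* has cost $1+\xi$ at every $x$. In each example, on the event considered, the other sampled costs at $x^*$ are below $1$. Thus $l_k^*$ is the $k$-th largest constant cost, with probability tending to one.

We use the standard Poisson limit. Take finitely many disjoint, linearly ordered classes of scenarios, with probabilities bounded away from zero and atoms of size $o(1/N)$. In each class, multiply by $N$ the probability of the part preceding its $k$-th sampled member. These variables converge to independent copies of $(\Gamma_k)_k$. In particular, the constant scenarios contribute $\Gamma_k$ to the limit of $NR_k$.

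### A. A regression problem: proof of Theorem 3(a)

Fix $u>0$ and $k=d+1$, and let $\mathscr X=[0,1]^d$. With probability $1-u/N$ the scenario is constant. Otherwise its cost is $N|x_j-y|$, with $j$ uniform on $\{1,\dots,d\}$ and $y$ uniform on $[0,1]$. Conditions A and B hold.

With probability tending to $(u/d)^de^{-u}$, the sample has exactly one nonconstant scenario for each $j$. The only efficient decision then interpolates these $d$ scenarios. At that decision, all but a fraction $4/N$ of the nonconstant scenarios cost more than $2$. Hence every efficient rule has

$$\liminf_N\mathbb P^N\{NR_k>2u\}\ \ge\ (u/d)^de^{-u}\Pr\{\Gamma_k>u\}\ \ge\ \frac{u^{k+d-1}e^{-2u}}{d^d(k-1)!}.$$

The shift $d-1$ would bound the left-hand side by $\Pr\{\Gamma_{k+d-1}>2u\}=O(u^{k+d-2}e^{-2u})$. This is impossible for large $u$. ■

### B. An affine problem: proof of Theorem 2(b) and of the last assertion

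Let $N\ge2$, $M=N^2$, $K=4M$ and $\mathscr X=[-M,M]^d$. With probability $1/2$ the scenario is constant. Otherwise its cost is

$$K^q(\pm x_j-q)+\xi,$$

where the coordinate $j$, the sign and the label $q\in\{1,\dots,M\}$ are uniform.

The problem is separable, so $x_j^*$ minimizes the largest sampled cost that involves $x_j$. Let $a$ and $b$ be the least sampled labels for coordinate $j$ with signs $+$ and $-$. With probability tending to one they exist and differ. By symmetry, assume $a>b$.

On $[-b,a]$, the largest cost is the maximum of two functions $K^a(x_j-a)+\xi_+$ and $K^b(-x_j-b)+\xi_-$. They cross at $x_j^*$, and

$$0<a-x_j^*=\frac{(a+b)K^b+\xi_+-\xi_-}{K^a+K^b}\le\frac{2M}{K}=\frac12 .$$

Scenarios with sign $+$ and label $q<a$ therefore cost at least $K/2>2$. All other scenarios for this coordinate cost less than $1$. So coordinate $j$ contributes $(\max(a,b)-1)/(4dM)$ to $R_k$, and the Poisson limit gives (b).

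Since $\max(E_j,E_j')\ge(E_j+E_j')/2$, the limit in (b) stochastically dominates $\Gamma_{k+2d}/2$. Its distribution function is thus $O(u^{k+2d})$ as $u\downarrow0$. The shift $2d-1$ would require it to be at least $\Pr\{\Gamma_{k+2d-1}\le u\}$, which has order $u^{k+2d-1}$. ■

### C. Two scenarios per dimension: proof of Theorem 2(a)

Write $[M]=\{1,\dots,M\}$. The next lemma builds solutions that record $2d-1$ labels and can be separated from one another by hyperplanes.

*Lemma 1:* For all $n,M\ge1$ there are convex functions $g_{\tau,q}:\mathbb R^n\to\mathbb R$, with $\tau\in[2n-1]$ and $q\in[M]$, and points $x_T\in\mathbb R^n$, with $T\in[M]^{2n-1}$, having two properties.

(i) Let $\mathcal S$ be a set of pairs $(\tau,q)$ in which every $\tau$ occurs, and let $T_\tau=\min\{q:(\tau,q)\in\mathcal S\}$. Then $x_T$ is the unique lexicographic minimizer of $(g_{\tau,q})_{(\tau,q)\in\mathcal S}$, the pairs being listed in dictionary order.

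(ii) For each $T$ there is $a\in\mathbb R^n$ with $a_1=1$ such that $a\cdot x_{\tilde T}<a\cdot x_T$ for all $\tilde T\ne T$, except possibly those obtained from $T$ by increasing its last entry. ∗

*Proof:* For $n=1$ take $g_{1,q}(x)=|x-q|$ and $x_q=q$. For $n\ge2$, let $g'_{\tau,q}$ and $y_{T'}$ be the functions and points in dimension $n-1$.

*The points.* For $i,j\in[M]$ put $\theta_i=1/(4i)$, $h_i=\theta_i^2/2$, $t_{ij}=j+\theta_i$, and

$$\psi_j(x)=j^2/2-x_1-jx_2,\qquad z_{ij}=(-t_{ij}^2/2,\ t_{ij},\ 0,\dots,0).$$

Then $\psi_{j'}(z_{ij})=(t_{ij}-j')^2/2$. For $T=(i,j,T')$ and $y=y_{T'}$, define

$$x_T=z_{ij}+\rho\,(-jy_1,\ y_1,\dots,y_{n-1}).$$

For small $\rho>0$,

$$\psi_j(x_T)=h_i\le\tfrac1{32},\qquad \tfrac14<\psi_{j'}(x_T)<M^2\quad(j'\ne j).\tag{4}$$

Let $a'$ be the vector given by (ii) for $T'$, and take $a=(1,t_{ij},\theta_ia'_2,\dots,\theta_ia'_{n-1})$. Then

$$a\cdot x_{(i,j,T'')}=a\cdot z_{ij}+\rho\theta_i\,a'\cdot y_{T''},\qquad a\cdot(z_{ij}-z_{i'j'})=(t_{ij}-t_{i'j'})^2/2 .$$

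The $t_{ij}$ are distinct, so (ii) follows for small $\rho$.

*The functions.* Let $\pi_{ij}(x)=(x_2-t_{ij},x_3,\dots,x_n)/\rho$, and define

$$\begin{aligned}
g_{1,i}&=\max\{0,\ \max_j(h_i-\psi_j)\},\\
g_{2,j}&=\max\{\psi_j,\ \max_{j'<j}16M^2(\tfrac18-\psi_{j'})\},\\
g_{\tau+2,q}&=\max_{i,j}\ L^i\big[g'_{\tau,q}\circ\pi_{ij}+b+K(h_i-\psi_j)\big].
\end{aligned}$$

The constants are chosen so that the term $(i,j)$ strictly dominates the last maximum at each $x_{(i,j,T')}$. First take $b$ large, so that this term is positive. Next take $K$ large, so that the terms $(i',j')$ with $j'\ne j$ or $i'>i$ are negative, which is possible by (4). Finally take $L$ large to dominate the terms with $i'<i$.

In a neighborhood of $x_T$, $T=(i,j,T')$, we now have:

- $g_{1,i}=\max\{0,h_i-\psi_j\}$, and $g_{1,i'}=0$ for $i'>i$;
- $g_{2,j}=\psi_j$, and $g_{2,j'}=16M^2(\frac18-\psi_j)$ for $j'>j$;
- $g_{\tau+2,q}=L^i(g'_{\tau,q}\circ\pi_{ij}+b)$ on the hyperplane $\psi_j=h_i$.

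Take $x\ne x_T$ in this neighborhood. If $\psi_j(x)<h_i$, the first function in $\mathcal S$ is larger at $x$ than at $x_T$. If $\psi_j(x)>h_i$, the functions with $\tau=1$ are unchanged and the next one is larger. If $\psi_j(x)=h_i$, the functions with $\tau\le2$ are unchanged and $\pi_{ij}(x)\ne y_{T'}$, so the induction hypothesis applies.

Thus $x_T$ is a strict local lexicographic minimizer. By convexity it is the unique global one. ■

Apply the lemma with $n=d$ and $M=N^2$, and let $\mathscr X$ be a ball containing all the $x_T$. Put $C_{\tau,q}=\operatorname{conv}\{x_T:T_\tau\le q\}$. By (ii), $x_T\notin C_{\tau,q}$ whenever $T_\tau>q$.

With probability $1/2$ the scenario is constant. Otherwise $(\tau,q)$ is uniform and the cost is

$$b_{\tau,q}+\kappa\,(g_{\tau,q}(x)+\xi)+K'\operatorname{dist}(x,C_{\tau,q}).\tag{5}$$

The numbers $b_{\tau,q}\in(0,1)$ decrease strictly in dictionary order. We take $\kappa>0$ so small that, without the distance term, the costs of different pairs range over disjoint subintervals of $(0,1)$. We take $K'$ so large that (5) exceeds $2$ at $x_T$ whenever $T_\tau>q$.

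With probability tending to one, every $\tau$ is sampled. Let $T_\tau$ be its least sampled label. Without the distance term, the ranking of the sampled costs does not depend on $x$, so the lexicographic solution is $x_T$ by (i). The distance terms are nonnegative and vanish at $x_T$ for all sampled pairs. Hence $x^*=x_T$ for the costs (5) as well.

The nonconstant scenarios exceeding $l_k^*$ are exactly those with $q<T_\tau$. In the limit they add $2d-1$ independent standard exponentials to $\Gamma_k$. ■

## IV. PROOFS OF THE UPPER BOUNDS

### A. Two lemmas

The first lemma adapts the moment argument of [3], [6]. Suppose that every finite list $S$ of scenarios has a permutation-invariant *state* $\sigma(S)$, which includes its decision $x^*$. Suppose also that each state has a set of *idle* scenarios, and that the following hold for some integer $\nu\ge1$.

- **(H1)** Adding or deleting scenarios that are idle for $\sigma(S)$ leaves the state unchanged.
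- **(H2)** For each fixed state $\sigma$, almost every non-idle scenario belongs to no list with state $\sigma$.
- **(H3)** Every list has a sublist of at most $\nu$ scenarios with the same state.

For a sample of size $N\ge\nu$, let $B$ index its non-idle members, and let $V$ be the probability that a new scenario is not idle. Put $Z_{|B|}=V$. Let $Z_{|B|+1}\le\dots\le Z_N$ be the sorted values of

$$W_i=V+\mathbb P\{\delta\text{ is idle and }f(x^*,\delta)>f_i(x^*)\},\qquad i\notin B,$$

and set $Z_j=1$ for $j>N$. By construction,

$$R_k\le Z_{|B|+j}\quad\text{if }l_k^*\text{ is at least the }j\text{-th largest idle sampled cost.}\tag{6}$$

*Lemma 2:* Under (H1)–(H3) and Condition A, $|B|\le\nu$ almost surely, and $(Z_\nu,\dots,Z_N)$ has the law of $(U_{(\nu)},\dots,U_{(N)})$. ∗

*Proof:* By (H2) and independence, almost surely every sublist with the state of the whole sample contains $B$. So $|B|\le\nu$ by (H3).

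By (H1), $B=I$ if and only if the scenarios outside $I$ are idle for the state of the sublist $I$, and those in $I$ are not. For $|I|=j$, let $\mu_j$ be the law of the value $V$ of that sublist, restricted to the event that none of its members is idle. This measure does not depend on $N$.

Given the sublist, each remaining scenario is independently idle with probability $1-V$. If so, its $W_i$ is uniform on $[V,1]$ by Condition A. Summing over $I$, the law of $(Z_j,\dots,Z_N)$ on $\{|B|=j\}$ is

$$\frac{N!}{j!}\,\mu_j(\mathrm dz_j)\,\mathrm dz_{j+1}\cdots\mathrm dz_N,\qquad 0\le z_j\le\dots\le z_N\le1 .$$

Integrate out the coordinates of index below $\nu$, and sum over $j\le\nu$. The law of $(Z_\nu,\dots,Z_N)$ becomes $N!\,\mu(\mathrm dz_\nu)\,\mathrm dz_{\nu+1}\cdots\mathrm dz_N$ on the ordered simplex, with $\mu$ independent of $N$. Its total mass is one, so

$$\int(1-z)^{N-\nu}\mu(\mathrm dz)=\frac{(N-\nu)!}{N!}\qquad\text{for all }N\ge\nu .$$

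A finite measure on $[0,1]$ is determined by its moments. Therefore $\mu(\mathrm dz)=z^{\nu-1}\mathrm dz/(\nu-1)!$, which gives the stated law. ■

*Lemma 3:* Let $Y\subset\mathbb R^d$ be compact and convex, and let $K_1,\dots,K_n$ be closed and convex. Put $F_I=Y\cap\bigcap_{i\in I}K_i$, and assume $F=F_{[n]}\neq\emptyset$.

(a) $\operatorname{aff}F_I=\operatorname{aff}F$ for some $I$ with $|I|\le2(\dim Y-\dim F)$.

(b) $F_I$ and $F$ have the same point of least norm for some $I$ with $|I|\le\dim Y$. ∗

*Proof:* (a) Place the origin in the relative interior of $F$. Put $L=\operatorname{aff}F$ and $r=\dim Y-\dim F$. Let $I$ be minimal with $\operatorname{aff}F_I=L$, and suppose $|I|>2r$. For each $i\in I$ choose $p_i\in F_{I\setminus\{i\}}\setminus L$.

Some linear form on the $r$-dimensional space $(\operatorname{aff}Y)/L$ vanishes at no $p_i$. After a change of sign, it is positive at $r+1$ of them. These are linearly dependent modulo $L$, and the dependence has coefficients of both signs. Hence there are disjoint $I_1,I_2\subset I$, and positive combinations $u$ of $(p_i)_{i\in I_1}$ and $v$ of $(p_i)_{i\in I_2}$, with $u-v\in L$ and $u\notin L$.

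For small $t>0$, the point $tu$ lies in $Y$ and in $K_j$ for $j\in I\setminus I_1$. For $j\in I_1$, it is the midpoint of $2tv\in K_j$ and $2t(u-v)\in F$. Thus $tu\in F_I\setminus L$, a contradiction.

(b) Let $x^\circ$ be the point of least norm in $F$. Apply Helly's theorem in $\operatorname{aff}Y$ to the $K_i$ and the set $\{x\in Y:\|x\|<\|x^\circ\|\}$. A subfamily with empty intersection must include the last set. ■

### B. Proof of Theorem 1

*Step 1: the stages.* Start from $A_0=\operatorname{aff}\mathscr X$. At stage $j\ge1$ put $Y_j=\mathscr X\cap A_{j-1}$ and $m_{ij}=\min_{Y_j}f_i$, and define

$$F_j(l)=\{x\in Y_j:f_i(x)\le\max(l,m_{ij})\text{ for all }i\},\qquad c_j=\inf\{l:\operatorname{aff}F_j(l)=A_{j-1}\}.$$

If $c_j=-\infty$, the nonempty convex set $F_j(-\infty)$ minimizes all costs on $Y_j$ simultaneously. It is the set of lexicographic minimizers on $Y_j$, and we stop.

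Otherwise $F_j(c_j)$ is nonempty by compactness, and we continue with $A_j=\operatorname{aff}F_j(c_j)$. This set has two properties.

First, $F_j(c_j)$ contains every lexicographic minimizer on $Y_j$. Indeed, take $y\in F_j(c_j)$ and $x\in Y_j\setminus F_j(c_j)$. Then $\max(f_i(y),c_j)\le\max(f_i(x),c_j)$ for all $i$, strictly for some $i$. At the first position where the sorted truncated vectors differ, the entry for $x$ is the larger one and exceeds $c_j$. The earlier entries are not affected by the truncation, so $y$ is lexicographically better than $x$.

Second, $A_j\ne A_{j-1}$. Otherwise take $z$ interior to $F_j(c_j)$ in $A_{j-1}$. If $m_{ij}<c_j$, then $f_i(z)<c_j$, because an interior local maximum of a convex function is a global minimum. A neighborhood of $z$ then lies in $F_j(l)$ for some $l<c_j$, contrary to the definition of $c_j$.

The procedure thus stops at a stage $m+1$, and $x^*$ is the point of least norm in $F_{m+1}(-\infty)$. Define the state to be $(c_1,A_1,\dots,c_m,A_m,x^*)$. Call $\delta$ idle if, for every $j\le m+1$, either $f(x^*,\delta)<c_j$ or $f(\cdot,\delta)$ is constant near $x^*$ in $A_{j-1}$.

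*Step 2: (H1) and (H3).* For $l\ge c_j$, the constraint of an idle scenario in $F_j(l)$ holds throughout a neighborhood of $x^*$ in $Y_j$. Convex sets that contain $x^*$ and agree near $x^*$ have the same affine hull. So adding or deleting idle scenarios preserves each $c_j$ and $A_j$ in turn. It also preserves $x^*$ as a local, hence global, minimizer of the norm at the last stage. This proves (H1).

At each stage $j\le m$, Lemma 3(a) selects at most $2(\dim A_{j-1}-\dim A_j)$ scenarios that determine $\operatorname{aff}F_j(c_j)$. Deleting other scenarios can only enlarge the sets $F_j(l)$, so it preserves $c_j$ too. At the last stage, Lemma 3(b) selects at most $\dim A_m$ scenarios. The total is at most $2d$, which proves (H3) with $\nu=2d$.

*Step 3: generic polyhedral costs.* Suppose that Condition A holds and that, for each fixed $x$, almost every $f(\cdot,\delta)$ is affine near $x$. Fix a state. For almost every non-idle $\delta$ there is a $j$ such that $l:=f(x^*,\delta)>c_j$, while $f(\cdot,\delta)$ is affine and nonconstant near $x^*$ in $A_{j-1}$.

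Suppose that a list with this state contains $\delta$. Since $x^*\in F_j(c_j)$, the value $l$ is the minimum of $f(\cdot,\delta)$ on $Y_j$. Hence $f(\cdot,\delta)$ is constant on $F_j(l)$. This convex set contains $x^*$ and has affine hull $A_{j-1}$, a contradiction. So (H2) holds.

For $N\ge2d$, Lemma 2 and (6) with $j=k$ give $R_k\le Z_{k+2d}$, and (3) follows. For $N<2d$, (3) is trivial.

*Step 4: finitely many scenarios.* Let $\Delta$ be finite and fix $N$. Let $D$ be the finite set of solutions of all samples of size $N$. Replace $\mathscr X$ by $\operatorname{conv}D$, and replace each cost by the largest convex function on $\operatorname{conv}D$ that agrees with it on $D$. Costs can only increase, and they are unchanged on $D$. Therefore all solutions and risks are unchanged.

Each new cost is the maximum of finitely many affine functions. Add $\eta$ times an independent uniform variable to each of these functions, and regard the added variables as part of the scenario. Step 3 applies for every $\eta>0$.

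For a fixed sample, we claim that the solution tends to $x^*$ as $\eta\downarrow0$. As in [11], the lexicographic minimizers are found by successively minimizing $S_1,\dots,S_N$, where $S_k$ is the sum of the $k$ largest costs. If $v_k$ denotes the $k$-th optimal value, the $k$-th optimal set is

$$Q_k=\{x\in\operatorname{conv}D:S_j(x)\le v_j,\ j\le k\}.$$

This is a nonempty polytope whose constraint matrix does not depend on $\eta$. By Hoffman's theorem [8], nonempty polyhedra with a fixed matrix depend continuously, in Hausdorff distance, on the right-hand side. Hence convergence of $Q_{k-1}$ implies that of $v_k$, and then that of $Q_k$. The point of least norm in $Q_N$ converges as well, which proves the claim.

Strict inequalities between costs persist for small $\eta$, so the perturbed risks satisfy $R_k\le\liminf_{\eta\downarrow0}R_k^\eta$. Fatou's lemma now transfers (3) to $\eta=0$.

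*Step 5: general $\mathbb P$.* Draw $n$ scenarios from $\mathbb P$, and apply Step 4 to their empirical distribution. As $n\to\infty$, the $N$ resampled indices are distinct with probability tending to one. Given distinct indices, the sample has law $\mathbb P^N$, and the other $n-N$ scenarios are independent of it.

By the law of large numbers, the empirical risks converge in distribution to $(R_1,\dots,R_N)$. The set in (3) is closed, so the bound passes to the limit. ■

### C. Proof of Theorem 3(b)

Attach an independent uniform mark to each scenario, and process the scenarios by increasing mark. This does not change the law of the risks.

Let $F_0$ be the optimal set of (1), with value $l^*$. Each scenario in turn replaces the current set by its minimizers on that set. Call a scenario *effective* if it changes the set. By Condition B, a cost that is constant on a convex set is constant on its affine hull. So every effective scenario lowers the dimension, and there are $m\le d$ of them. The successive sets $F_j$, with $A_j=\operatorname{aff}F_j$, satisfy

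$$F_j=\mathscr X\cap A_j\cap\{x:f_i(x)\le l^*\text{ for all }i\}.$$

Let the state consist of $l^*$, the spaces $A_0,\dots,A_m$, the marks of the effective scenarios, and $x^*$. Call $\delta$ idle if $f(x^*,\delta)<l^*$ and $f(\cdot,\delta)$ is constant on $A_j$, where $j$ counts the recorded marks below its own. The empty list has a separate state with no idle scenarios.

Adding or deleting idle scenarios leaves the maximum cost unchanged near $x^*$. It therefore preserves $l^*$ and, inductively, each $F_j$ near $x^*$. This gives (H1).

By Condition A, almost every non-idle scenario either costs more than $l^*$ at $x^*$ or would be effective with an unrecorded mark. This gives (H2).

For (H3), we select scenarios as follows.

1. If $r=\dim\mathscr X-\dim F_0>0$, Lemma 3(a) gives at most $2r$ constraints $f_i\le l^*$ that determine $A_0$. They also determine $l^*$, since a point satisfying them strictly would make their intersection full-dimensional in $\mathscr X$. If $r=0$, a scenario of cost $l^*$ at a relative interior point of $F_0$ is constant on $\mathscr X$, and it suffices.

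2. Let $g$ be the cost of the $j$-th effective scenario, and let $v=\min_{F_{j-1}}g$. Apply Lemma 3(a) in $\mathscr X\cap A_{j-1}$ to the constraints $f_i\le l^*$ and $g\le v$. It selects at most $2(\dim A_{j-1}-\dim A_j)$ of them. They include $g\le v$, because the others leave a full-dimensional set. They also determine $v$, since a feasible point with $g<v$ would again leave a full-dimensional set.

3. Lemma 3(b) selects at most $\dim A_m$ scenarios that determine $x^*$.

The selected scenarios reproduce the state, so (H3) holds with $\nu=2d+1$.

Let $k>d$. We may assume $N\ge2d+1$, since the claim is otherwise trivial. The set $B$ consists of the $a$ scenarios of cost $l^*$ and at most $d$ others. If $k\le a$, then $R_k\le V\le Z_{2d+1}\le Z_{k+d}$. If $k>a$, then (6) with $j=k-a$ gives $R_k\le Z_{|B|+k-a}\le Z_{k+d}$. Lemma 2 completes the proof. ■

## REFERENCES

[1] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

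[2] G.C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[3] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008.

[4] A. Carè, M.C. Campi, and S. Garatti. Scenario approach with post-design certification of user-specified properties. arXiv:2602.15568.

[5] A. Carè, S. Garatti, and M.C. Campi. Randomized min-max optimization: the exact risk of multiple cost levels. In *Proceedings of the 50th IEEE CDC-ECC*, Orlando, 2011.

[6] A. Carè, S. Garatti, and M.C. Campi. Scenario min-max optimization and the risk of empirical costs. *SIAM Journal on Optimization*, 25(4), 2015.

[7] S. Garatti and M.C. Campi. Non-convex scenario optimization. *Mathematical Programming*, 209, 2025.

[8] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

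[9] D.A. Iancu and N. Trichakis. Pareto efficiency in robust optimization. *Management Science*, 60(1), 2014.

[10] M. Katchalski. The dimension of intersections of convex sets. *Israel Journal of Mathematics*, 10, 1971.

[11] W. Ogryczak and T. Śliwiński. On direct methods for lexicographic min-max optimization. In *Computational Science and Its Applications (ICCSA)*, 2006.

[12] H. Reijnierse and J. Potters. The B-nucleolus of TU-games. *Games and Economic Behavior*, 24, 1998.

[13] J.R. Rice. Tchebycheff approximation in a compact metric space. *Bulletin of the American Mathematical Society*, 68, 1962.

[14] D. Schmeidler. The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 17(6), 1969.
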